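\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\States}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{\mathrm{C}}
\newcommand{\lo}{\mathrm{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\pstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Regret Against Many Lookahead Benchmarks:\\
Exact Asymptotics for Recoverable Finite-State Systems}
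\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized causal controller runs a finite-state system for $T$ steps under an exogenous disturbance sequence. It is compared with the best of $N$ benchmark policies that each see $k$ disturbances ahead. We determine the minimax regret, for the worst family of benchmarks, to second order. The system is assumed to be recoverable: a trajectory can be imitated from any other starting state at a bounded expected loss. For fixed $k$ and $N$ the regret is $\rho_kT+c_{k,N}\sqrt T+o(\sqrt T)$. When $N\to\infty$ and $\ln N=o(T)$, it is $\rho_kT+(\sigma_k+o(1))\sqrt{2T\ln N}$. The rate $\rho_k$ is the largest long-run value that $k$-step lookahead can have under a known disturbance law. It equals the optimum of a linear program over distributions of one-step Bellman equations, and the optimal solutions of this program determine the second-order constants. Recoverability holds for all rewards if the trajectories of the dynamics can be merged. For all other dynamics, some disturbance-dependent reward makes the regret against two causal benchmarks linear. As an application, charging learner and experts a switching cost $\Delta$ in binary prediction multiplies the leading term of the minimax regret by exactly $\sqrt{1+2\Delta}$, for every number of experts.
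\end{abstract}

\section{Introduction}

A controller that must act before it sees the disturbance can be judged by how far it falls behind a controller that sees ahead. Polatov and Sabag~\cite{PS} developed this criterion for systems
\begin{align}
s_{t+1}=f(s_t,a_t,w_t)
\label{eq:dyn}
\end{align}
with finitely many states $s_t$, actions $a_t$ and exogenous disturbances $w_t$. They fix one benchmark with $k$ steps of lookahead. Dynamic programming then gives the deterministic causal policy whose largest shortfall against that benchmark is smallest.

The criterion is meant to spare the designer a model of the disturbance. Yet the benchmark is itself designed from such a model, and each benchmark leads to its own controller. A designer who is unsure of the model needs one controller that keeps up with many benchmarks. This paper determines what that costs.

We allow the controller to randomize, since otherwise two constant benchmarks can already force linear regret~\cite{Cover}. In a recoverable system, the regret against the worst $N$ benchmarks then splits into two terms. The first, $\rho_kT$, pays for not seeing the future and does not depend on $N$. The second pays for not knowing which benchmark will do best. It is at most of order $\sqrt{T\ln N}$, and we find its exact coefficient.

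The difficulty is that the least favorable disturbance law may have arbitrarily long memory, and the controller's actions have lasting effects. Cutting the horizon into blocks of fixed length introduces a linear error, which hides the second term. We avoid this error by describing a disturbance law through the value functions that it induces.

\noindent\textbf{Related work:}
Regret against a non-causal controller has been studied for linear systems~\cite{SGLH,LS}. Comparison with a fixed algorithm of bounded lookahead also appears in comparative analysis~\cite{KP}. Mikkelsen~\cite{Mik} showed that sublinear advice gives no better competitive ratio than randomization for many online problems. That first-order statement is close in spirit to the fact that $\rho_k$ does not depend on $N$.

Sublinear regret against classes of \emph{causal} policies is known under bounded switching costs~\cite{BB,GVW}, finite memory~\cite{MOSW}, mixing~\cite{EKM,ABKSS} and, for linear systems, bounded recovery costs~\cite{Xu}. Exact constants are known for prediction with two experts~\cite{Cover} and with many experts~\cite{CFHHSW}. For a fixed number of experts they are given by a partial differential equation~\cite{DK}, and there are extensions to history-dependent experts~\cite{DC} and to delayed prediction~\cite{WO}. Switching costs were linked to a change of diffusion constant in~\cite{ZCP}. We know of no earlier exact second-order result for general controlled dynamics, even without lookahead.

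Several tools are borrowed. We use the minimax dual of regret~\cite{AABR} and the $k$-stage delay of the benchmark from~\cite{PS}. Treating continuation values as state variables comes from repeated contracting~\cite{SS}, and occupation-measure programs go back to~\cite{Manne}. The Gaussian recursion and its smoothing come from central limit theory under sublinear expectations~\cite{Peng,Krylov}.

\noindent\textbf{Contributions:}
All results concern undiscounted returns, randomized controllers, and disturbances that do not react to the controller's coins.
\begin{itemize}
\item For every recoverable system and every $k\ge0$, we express the regret rate $\rho_k$ by a linear program that involves a single time step.
\item For the same systems we find the second-order term, both for every fixed $N$ and for $N\to\infty$ with $\ln N=o(T)$.
\item We characterize the dynamics for which, whatever the rewards, one controller is nearly regret-optimal for several benchmarks at once.
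\end{itemize}

Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:examples} evaluates the constants in examples. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} lists what remains open.

\section{Setting and Problem Formulation}
\label{sec:setting}

\subsection{Notation}
We write $w_i^j=(w_i,\dots,w_j)$. The matrix $\Theta=I-\one\one^\top/N$ subtracts from a vector in $\mathbb R^N$ the average of its coordinates. The symbol $Z_\Sigma$ denotes a centered Gaussian vector with covariance $\Sigma$. Vectors carry the Euclidean norm, and distances between matrices are in the trace norm.

\subsection{Recoverable Disturbance-Driven Systems}
The system~\eqref{eq:dyn} has finite alphabets $\States,\A,\W$ and earns $r(s_t,a_t,w_t)\in[0,1]$ at stage $t$. Other reward ranges reduce to this one by an affine change, which rescales all regrets by a common factor.

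\begin{definition}[Recoverability]
The system is \emph{$D$-recoverable} if for all $s,s'\in\States$ there is a randomized rule, called a \emph{follower}, with the following property. It starts in $s$ and chooses $a_t$ from $w_0^{t-1}$ and the actions $a'_0,\dots,a'_t$ of a leader that starts in $s'$. For all fixed sequences of disturbances and leader actions, and all $T$,
\[
\E\sum_{t<T}r(s_t,a_t,w_t)\ \ge\ \sum_{t<T}r(s'_t,a'_t,w_t)-D .
\]
The system is \emph{recoverable} if this holds for some finite $D$.
\end{definition}

The follower need not reach the leader's state, and no mixing is required of any policy.

\subsection{Lookahead Policies and Regret Against a Family}
A $k$-lookahead policy for horizon $T$ consists of an initial state and deterministic rules $a_t=\mu_t(w_0^{\min(t+k,T)-1})$. These policies form a finite set $\Pi_k$, and $\Pi_0$ is the set of causal policies. The return of $\beta$ on $w\in\W^T$ is $V(\beta;w)=\sum_{t<T}r(s_t,a_t,w_t)$. A \emph{controller} $\pi$ is a probability distribution on $\Pi_0$, and $V(\pi;w)$ is its expected return. Define
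\begin{align}
\Reg_T(\beta^1,\dots,\beta^N)&=\min_\pi\ \max_{w\in\W^T}\Big\{\max_iV(\beta^i;w)-V(\pi;w)\Big\},\\
\Reg^\star_{T,k}(N)&=\max_{\beta^1,\dots,\beta^N\in\Pi_k}\Reg_T(\beta^1,\dots,\beta^N).
\end{align}
For a law $P$ on $\W^T$, let $U_k(P)=\max_{\beta\in\Pi_k}\E_PV(\beta;w)$. The difference $U_k(P)-U_0(P)$ is the value of lookahead to a designer who knows $P$. By the minimax theorem for matrix games,
\begin{align}
\Reg^\star_{T,k}(N)=\max_{P,\ \beta^1,\dots,\beta^N\in\Pi_k}\Big\{\E_P\max_iV(\beta^i;w)-U_0(P)\Big\}.
\label{eq:dual}
\end{align}
We call $(P,\beta^1,\dots,\beta^N)$ a \emph{scenario} of length $T$.

Letting policies choose their initial state is a convenience. In a $D$-recoverable system, prescribing a common initial state changes $\Reg^\star_{T,k}(N)$ by at most $D$. Indeed, the controller, or each benchmark in~\eqref{eq:dual}, can be replaced by its follower.

\section{Main Results}
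\label{sec:results}

By~\eqref{eq:dual}, the adversary may be taken to announce a law $P$. The future of this law matters to a decision maker only through the optimal value function. Recoverability confines that function, up to an additive constant, to the cube $\mathcal H=[0,D]^{\States}$. We therefore let the adversary choose the value functions themselves, one step at a time, subject to the Bellman equations. There is one value function for the causal controller and one for the benchmarks. As in~\cite{PS}, the benchmarks run $k$ stages behind the controller, so that all of them use the same information.

\begin{definition}[Bellman moves]
\label{def:moves}
Fix $k\ge0$ and $N\ge1$. A \emph{node} is a tuple
\[
x=(h^\ca,h^\lo,\bar w,s^1,\dots,s^N)\in\mathcal H\times\mathcal H\times\W^k\times\States^N .
\]
For $w\in\W$, let $\hat w$ be the first letter of the word $\bar ww$, so that $\hat w=w$ if $k=0$. A \emph{move} $z$ consists of a node $x$, a distribution $p$ on $\W$, functions $h^\ca_w,h^\lo_w\in\mathcal H$ for each $w\in\W$, and actions $a^1,\dots,a^N$. We require that, for some reals $g^\ca,g^\lo$ and all $s\in\States$,
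\begin{align}
g^\ca+h^\ca(s)&=\max_{a\in\A}\sum_wp(w)\big[r(s,a,w)+h^\ca_w(f(s,a,w))\big],\label{eq:BC}\\
g^\lo+h^\lo(s)&=\max_{a\in\A}\sum_wp(w)\big[r(s,a,\hat w)+h^\lo_w(f(s,a,\hat w))\big].\label{eq:BL}
\end{align}
The \emph{successor} $x^+(z,w)$ is the node formed by $h^\ca_w$, $h^\lo_w$, the last $k$ letters of $\bar ww$, and the states $f(s^i,a^i,\hat w)$.
\end{definition}

Put $y^i(w)=r(s^i,a^i,\hat w)+h^\lo_w(f(s^i,a^i,\hat w))$. The \emph{gaps} and the \emph{covariance} of a move are
\[
\alpha^i=g^\lo+h^\lo(s^i)-\sum_wp(w)y^i(w)\ \ge0,
\qquad
\Sigma(z)=\Cov_{w\sim p}\big(\Theta y(w)\big).
\]
The moves form a compact set, on which $g^\ca,g^\lo,\alpha^i$ and $\Sigma$ are continuous.

\begin{definition}[Rate and covariance set]
A probability measure $\nu$ on moves is \emph{invariant} if $x$ and $x^+(z,w)$ have the same law when $z\sim\nu$ and $w\sim p$. Set
\begin{align}
\rho_k=\max_{\nu\text{ invariant}}\int(g^\lo-g^\ca)\,d\nu .
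\label{eq:LP}
\end{align}
Call $\nu$ \emph{optimal} if it attains this maximum and all gaps vanish $\nu$-almost surely. Define
\[
\Gamma_{k,N}=\Big\{\int\Sigma(z)\,d\nu:\ \nu\text{ optimal}\Big\},
\qquad
\sigma_k^2=\sup_{N\ge1}\ \max_{\Sigma\in\Gamma_{k,N}}\frac{\tr\Sigma}{N}.
\]
\end{definition}

Invariance is a closed linear condition, so $\Gamma_{k,N}$ is convex and compact. We will see that it contains $0$. Also $\sigma_k\le1+D$, because $y^i(w)\in[0,1+D]$.

\begin{theorem}[The price of lookahead]
\label{thm:first}
Let the system be $D$-recoverable and let $k\ge0$. The maximum in~\eqref{eq:LP} is attained and does not depend on $N$. For every $T$,
\[
\rho_kT-3k-2D\ \le\ \Reg^\star_{T,k}(1)=\max_P\{U_k(P)-U_0(P)\}\ \le\ \rho_kT+D .
\]
\end{theorem}

The second-order term comes from a second dynamic program. Its state is the vector of benchmark returns, and its controls are the covariances that the adversary can produce at no first-order cost.

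\begin{definition}[Gaussian DP]
For $u\in\mathbb R^N$, let
\[
v_0(u)=\max_iu_i,\qquad v_{n+1}(u)=\max_{\Sigma\in\Gamma_{k,N}}\E\,v_n(u+Z_\Sigma).
\]
\end{definition}

\begin{theorem}[The price of many benchmarks]
\label{thm:second}
Let the system be recoverable and fix $k\ge0$.
\begin{enumerate}
\item[(a)] For every fixed $N\ge2$, the limit $c_{k,N}=\lim_nv_n(0)/\sqrt n$ exists, and
\[
\Reg^\star_{T,k}(N)=\rho_kT+c_{k,N}\sqrt T+o(\sqrt T).
\]
With $Z_1,\dots,Z_N$ independent standard normal variables,
\begin{align}
\sigma_k\,\E\max_{i\le N}Z_i\ \le\ c_{k,N}\ \le\ \sigma_k\sqrt{2\ln N}.
\label{eq:sandwich}
\end{align}
\item[(b)] If $N\to\infty$ and $\ln N=o(T)$, then
\[
\Reg^\star_{T,k}(N)=\rho_kT+(\sigma_k+o(1))\sqrt{2T\ln N}.
\]
\end{enumerate}
\end{theorem}

The pair $(\rho_k,\sigma_k^2)$ resembles the capacity and dispersion of a channel~\cite{PPV}: the first is an optimum over distributions, and the second is a variance under the optimizers. By~\eqref{eq:sandwich}, the second-order coefficient vanishes for all $N$ as soon as it vanishes for $N=2$.

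The constant $c_{k,N}$ also has a continuous-time description, which we will not need. By Peng's central limit theorem~\cite{Peng}, it equals $v(1,0)$ for the viscosity solution of
\[
\partial_tv=\tfrac12\max_{\Sigma\in\Gamma_{k,N}}\tr(\Sigma\nabla^2v),\qquad v(0,u)=\max_iu_i .
\]
Thus the dynamics and the lookahead enter the equation of~\cite{DK} only through the set of admissible covariances.

\subsection*{When one controller can serve all benchmarks}
Call $f$ \emph{mergeable} if the following holds for all $s,s'\in\States$, every infinite disturbance sequence, and every trajectory from $s'$ under that sequence: some trajectory from $s$ under the same disturbances is in the same state at some time. The merging trajectory may be chosen with full knowledge of the future.

An \emph{extension} of $f$ appends to the disturbance a finite component that may affect the reward but does not affect the state.

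\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(a)] Let the system be $D$-recoverable, and let $\beta^1,\dots,\beta^N$ have arbitrary, possibly different, lookaheads. There is one controller $\pi$ such that, for all $i$ and $w$,
\[
V(\beta^i;w)-V(\pi;w)\le\Reg_T(\beta^i)+\sqrt{\tfrac12(1+2D)\,T\ln N}.
\]
\item[(b)] If $f$ is mergeable, then every extension of $f$ is recoverable for every reward function.
\item[(c)] If $f$ is not mergeable, then it has an extension and a reward in $\{0,1\}$ with the following property. For every $T$ there are causal policies $\beta^1,\beta^2$ with $\Reg_T(\beta^i)\le0$ and $\Reg_T(\beta^1,\beta^2)\ge\frac12\lfloor T/3\rfloor$.
\end{enumerate}
\end{theorem}

Part (a) applies the lazy exponential weights method of~\cite{BB,GVW}. Parts (b) and (c) show that mergeability is the exact condition on the dynamics under which such a guarantee holds for all rewards. A system that is not mergeable can still be recoverable for its own reward, and the inventory example below does not need merging.

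\section{Examples}
\label{sec:examples}

We keep the natural reward scale in each example.

\textbf{Inventory management:}
Take the lost-sales dynamics $s^+=\min\{S,(s-w)^++a\}$ of~\cite{PS}, with linear holding, shortage and ordering costs. Suppose that the order $a=0$ is allowed and every demand is at least $1$.

A follower orders nothing until its stock is no larger than the leader's, which takes at most $S$ steps. It then copies the leader's orders. From that time its holding cost is no larger than the leader's, and the difference in stock never grows. Each additional lost sale reduces that difference by one, so there are at most $S$ of them. The system is therefore recoverable. The zero order matters: if all orders are positive, as in the experiments of~\cite{PS}, excess stock is never cleared under constant unit demand.

\textbf{Prediction with a switching cost:}
Let $\States=\A=\W=\{0,1\}$, $f(s,a,w)=a$, and
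\[
r(s,a,w)=\one\{a=w\}-\Delta\one\{a\ne s\},\qquad\Delta\ge0 .
\]
Copying the leader shows that we may take $D=\Delta$. For $k=0$ we have $\rho_0=0$, and we claim that
\begin{align}
\Gamma_{0,N}=(1+2\Delta)\conv\big\{\Theta aa^\top\Theta:\ a\in\{0,1\}^N\big\}.
\label{eq:cut}
\end{align}
In a move, put $d=h^\lo(1)-h^\lo(0)$, $d_w=h^\lo_w(1)-h^\lo_w(0)$ and $X=2w-1+d_w$. Then $\Sigma(z)=\Var(X)\,\Theta aa^\top\Theta$, where $a=(a^1,\dots,a^N)$. By~\eqref{eq:BL}, $d$ is the projection of $\E X$ onto $[-\Delta,\Delta]$. Hence
\[
\Var(X)\le1+2\Delta+\E d_w^2-d^2 .
\]
The last two terms cancel under an invariant measure, which proves one inclusion in~\eqref{eq:cut}.

For the other, let the disturbance be the symmetric Markov chain that flips with probability $1/(2+2\Delta)$. Take $h^\ca_w(s)=h^\lo_w(s)=\Delta\one\{s=w\}$. Then $X=\pm(1+\Delta)$ and $\E X=d=\pm\Delta$. Staying put has zero gap in both states, and $\Var(X)=1+2\Delta$. Constant benchmarks now give every generator in~\eqref{eq:cut}.

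Since $v_0$ is positively homogeneous, $c_{0,N}$ is exactly $\sqrt{1+2\Delta}$ times its value at $\Delta=0$, for every $N$. For $N=2$, convexity of $v_n$ makes the largest covariance optimal at every step. Also $\sigma_0^2=(1+2\Delta)/4$. Therefore
\[
\Reg^\star_{T,0}(2)\sim\sqrt{\frac{(1+2\Delta)T}{2\pi}},
\qquad
\Reg^\star_{T,0}(N)\sim\sqrt{\frac{(1+2\Delta)T\ln N}{2}},
\]
where the second formula holds in the regime of Theorem~\ref{thm:second}(b). At $\Delta=0$ these are the constants of~\cite{Cover} and~\cite{CFHHSW}.

Now let $k=1$, and consider a benchmark that makes $e$ errors and $n$ switches. Copying its actions one step late loses at most $n$ against it. A uniformly random constant action loses $T/2-e-\Delta n$. Mixing these two controllers with weights in the ratio $\Delta:1$ loses at most $(T/2-e)/(1+\Delta)$.

Under the Markov chain above, the best causal rate is $1/2$, while playing $a_t=w_t$ earns the rate $1-\Delta/(2+2\Delta)$. Thus $\rho_1=1/(2+2\Delta)$. Apply the bound $(T/2-e)/(1+\Delta)$ to the stationary play of an optimal $\nu$ (Lemmas~\ref{lem:play} and~\ref{lem:inv} below). It gives $\E e=O(1)$, so $a^i=\hat w$ holds $\nu$-almost surely. Then $\Sigma(z)=0$, and $\sigma_1=0$. Here one step of lookahead creates a linear term and removes the $\sqrt T$ term.

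\textbf{Both terms positive:}
Let $k\ge1$ and $\W=\{0,1\}$. An action is a pair of bits $(b_t,e_t)$, the state stores the last $k$ values of $e$, and the reward is $\one\{b_t=w_t\}+\one\{e_{t-k}=w_t\}$. Copying the leader gives $D=k$.

A controller can set $b_t$ equal to the benchmark's $e_{t-k}$, which depends only on $w_0^{t-1}$, and choose its own bits $e$ uniformly. Its regret is at most $T/2$. Under fair coin flips, $U_0(P)=T$, while the two benchmarks with $b_t=w_t$ and constant $e$ each earn $3T/2$ on average. Their returns differ by a simple random walk. Hence $\rho_k=1/2$ and $c_{k,2}\ge1/\sqrt{2\pi}$.

\section{Proofs}
\label{sec:proofs}

Until the proof of Theorem~\ref{thm:dichotomy}, the system is $D$-recoverable and $k$ is fixed. We write $\rho=\rho_k$, $B=1+D$, $\Lambda_T=\Reg^\star_{T,k}(1)$ and $\F_t=\sigma(w_0^{t-1})$.

\begin{lemma}[Concatenation]
\label{lem:concat}
Cut the horizon $T$ into $n$ intervals, and let $\zeta$ be an auxiliary random variable. For each $j$, select a scenario $(P_j,\beta_j^1,\dots,\beta_j^N)$ for the $j$th interval as a function of $\zeta$ and the earlier disturbances. Given these, draw the disturbances of that interval from $P_j$. If $V_j^i$ is the return of $\beta_j^i$, then
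\[
\Reg^\star_{T,k}(N)\ge\E\Big[\max_i\sum_jV^i_j-\sum_jU_0(P_j)\Big]-(n-1)D .
\]
\end{lemma}

\begin{proof}
It suffices to treat a fixed $\zeta$, which determines a law $P$ on $\W^T$. Given the earlier disturbances, a causal policy acts on the $j$th interval as a causal policy with some initial state. Hence $U_0(P)\le\sum_j\E U_0(P_j)$.

Let benchmark $i$ run $\beta_1^i$ and then follow $\beta_j^i$ on the $j$th interval, using a fresh follower each time. This is a randomized $k$-lookahead policy. For each $w$, its expected return is at least $\sum_jV_j^i-(n-1)D$. An expected maximum is at least the maximum of the expectations. So some value of the followers' coins gives a scenario that attains the claimed bound in~\eqref{eq:dual}.
\end{proof}

A \emph{play} of length $T>k$ is a law $P$ on $\W^T$ together with moves $z_t=z_t(w_0^{t-1})$, $k\le t<T$. We require that the states in $z_k$ are not random and that, almost surely:
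\begin{itemize}
\item the word $\bar w$ of $z_t$ is $w_{t-k}^{t-1}$;
\item the distribution $p$ of $z_t$ is the law of $w_t$ given $\F_t$;
\item the node of $z_{t+1}$ is $x^+(z_t,w_t)$.
\end{itemize}
The play \emph{describes} the scenario $(P,\beta^1,\dots,\beta^N)$ if the entries $s^i,a^i$ of $z_t$ are the state and action of $\beta^i$ at stage $t-k$. Every play describes a scenario, obtained by choosing the last $k$ actions arbitrarily.

A subscript $t$ marks the quantities of $z_t$. Define
\[
\xi_t^i=y^i_t(w_t)-\E[y_t^i(w_t)\mid\F_t],\qquad
M^i=\sum_t\xi^i_t,\qquad A^i=\sum_t\alpha^i_t .
\]
The $\xi_t^i$ are martingale differences with $|\xi_t^i|\le B$, and $0\le\alpha_t^i\le B$. Moreover, $\Cov(\Theta\xi_t\mid\F_t)=\Sigma(z_t)$. By Azuma's inequality, a sum of $m$ consecutive $\xi^i_t$ has conditional fourth moment at most $16B^4m^2$.

\begin{lemma}[Scenarios and plays]
\label{lem:play}
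\leavevmode
\begin{enumerate}
\item[(a)] Every scenario of length $T>k$ is described by a play in which the functions $h$ and the numbers $g$ depend only on $P$ and the history.
\item[(b)] If a play describes a scenario, then each of the quantities
\[
V(\beta^i;w)-\sum_tg^\lo_t-M^i+A^i,\qquad
U_k(P)-\E\sum_tg^\lo_t,\qquad
U_0(P)-\E\sum_tg^\ca_t
\]
is almost surely at most $k+D$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $\F_t$. Let $J^\ca_t(s)$ be the best expected causal reward on stages $t,\dots,T-1$ from state $s$. Let $J^\lo_t(s)$ be the best expected $k$-lookahead reward on stages $t-k,\dots,T-k-1$ from state $s$. A follower needs no more lookahead than its leader. Following the optimal policy from another state thus shows that both functions have oscillation at most $D$.

Subtract their minima to obtain $h_t^\ca,h_t^\lo\in\mathcal H$. The dynamic programming equations for $J^\ca$ and $J^\lo$ become~\eqref{eq:BC} and~\eqref{eq:BL}, with $g_t=\min J_t-\E[\min J_{t+1}\mid\F_t]$ in each case. For letters of conditional probability zero, set $h_w=0$. Complete the moves with the states and actions of the given policies.

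(b) Let $r^i_\tau$ and $s^i_\tau$ be the reward and state of $\beta^i$ at stage $\tau$. Write $h^\lo_{t+1}$ for the function $h^\lo_{w_t}$ of $z_t$. By definition,
\[
r^i_{t-k}=g^\lo_t+\xi^i_t-\alpha^i_t+h^\lo_t(s^i_{t-k})-h^\lo_{t+1}(s^i_{t-k+1}).
\]
Sum over $t$. The last two terms telescope to at most $D$ in absolute value, and $k$ rewards are left out. This gives the first bound.

The same identity holds for every $k$-lookahead policy, with nonnegative gaps. The gaps vanish for a policy that always maximizes in~\eqref{eq:BL}. Taking expectations gives the second bound. The third follows in the same way from~\eqref{eq:BC}, leaving out the first $k$ rewards.
\end{proof}

\begin{lemma}[Plays and invariant measures]
\label{lem:inv}
\leavevmode
\begin{enumerate}
\item[(a)] For each $m$, let $\nu_m$ be the average of the laws of $m$ consecutive moves of some play. The laws may be conditioned on the history at the first of these moves. Every weak limit point of $\nu_m$ as $m\to\infty$ is invariant.
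\item[(b)] For every invariant $\nu$ and every $T>k$, there is a play, selected by an auxiliary random variable $\zeta$, in which each $z_t$ has unconditional law $\nu$. We call it a \emph{stationary play}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a continuous function $\psi$ on nodes, the function $\sum_wp(w)\psi(x^+(z,w))-\psi(x)$ is continuous in $z$. Its integral under $\nu_m$ telescopes and is at most $2\|\psi\|_\infty/m$ in absolute value.

(b) Let $\nu(\cdot\mid x)$ be the conditional law of a move given its node. Draw $z_k$ from $\nu$ and let $w_0^{k-1}$ be its word $\bar w$. Then repeatedly draw $w_t$ from the distribution $p$ of $z_t$, and $z_{t+1}$ from $\nu(\cdot\mid x^+(z_t,w_t))$. Invariance gives $z_t\sim\nu$. Generate the draws of moves from independent seeds, collected in $\zeta$, and use separate randomness for the $w_t$ with $t\ge k$. For almost every $\zeta$ the result is a play.
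\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The identity $\Lambda_T=\max_P\{U_k(P)-U_0(P)\}$ is~\eqref{eq:dual} with $N=1$. Lemma~\ref{lem:concat} shows that $\Lambda_T-D$ is superadditive. Hence $\lambda=\lim\Lambda_T/T\in[0,1]$ exists, and $\Lambda_T\le\lambda T+D$.

Let $\nu$ be invariant. Applying Lemma~\ref{lem:play}(b) to its stationary play and averaging over $\zeta$ gives
\begin{align}
\Lambda_T\ge(T-k)\int(g^\lo-g^\ca)\,d\nu-2(k+D).
\label{eq:lowerfirst}
\end{align}
So the integral is at most $\lambda$.

Conversely, take a law attaining $\Lambda_T$ and $N$ copies of a policy with zero gaps. Describe them by a play and average the laws of its moves. By Lemmas~\ref{lem:play}(b) and~\ref{lem:inv}(a), a limit point as $T\to\infty$ is invariant and has integral $\lambda$. Its gaps and covariances vanish. Hence $\rho=\lambda$ and $0\in\Gamma_{k,N}$. The lower bound in the theorem follows from~\eqref{eq:lowerfirst} for $T>k$, and from $\Lambda_T\ge0$ otherwise.
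\end{proof}

The next lemma says that the adversary can leave $\Gamma_{k,N}$ only by paying at first order. Define the \emph{deficit} of a move by
\[
\delta(z)=\rho-g^\lo+g^\ca+\frac1N\sum_i\alpha^i .
\]

\begin{lemma}[Covariance of a block]
\label{lem:block}
For every $N$ and $\varepsilon>0$ there are $K$ and $m$ such that, in every play and for $k\le t\le T-m$, almost surely
\[
\dist\Big(\frac1m\Cov\Big(\Theta\sum_{\tau=t}^{t+m-1}\xi_\tau\,\Big|\,\F_t\Big),\ \Gamma_{k,N}\Big)
\le\varepsilon+\frac Km\,\E\Big[\sum_{\tau=t}^{t+m-1}\delta(z_\tau)\,\Big|\,\F_t\Big].
\]
\end{lemma}

\begin{proof}
Write $d(\nu)=\dist(\int\Sigma(z)\,d\nu,\Gamma_{k,N})$. For invariant $\nu$ we have $\int\delta\,d\nu\ge0$, with equality exactly when $\nu$ is optimal. The invariant measures with $d(\nu)\ge\varepsilon$ form a compact set on which $\int\delta\,d\nu>0$. Since $d$ is bounded, there is a $K>0$ such that
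\[
d(\nu)<\varepsilon+K\int\delta\,d\nu\qquad\text{for every invariant }\nu .
\]
Suppose that the lemma fails with this $K$ for every $m$. Martingale increments are orthogonal, so we get measures $\nu_m$ as in Lemma~\ref{lem:inv}(a) with $d(\nu_m)>\varepsilon+K\int\delta\,d\nu_m$. A limit point contradicts the last display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Steps 1 and 2 prove the lower bound for fixed $N$, and Steps 3 and 4 prove the matching upper bound. Steps 5 and 6 treat large $N$. Each $v_n$ is $1$-Lipschitz, and $v_n(0)\ge0$. Put $c=\sup_{n\ge1}v_n(0)/\sqrt n$.

\pstep{Step 1: Gaussian returns at negligible cost.}
Fix $N$, and let $\Sigma\in\Gamma_{k,N}$ come from an optimal $\nu$. Given a large length $\tau$, put $m=\lceil\tau^{2/3}\rceil$. Take $\lfloor\tau/m\rfloor$ independent stationary plays of $\nu$, each of length $m$. On the remaining stages, take a scenario with $N$ identical policies that attains the maximum in Theorem~\ref{thm:first}.

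Let $S\in\mathbb R^N$ be the sum of the return vectors of these $O(\tau^{1/3})$ scenarios, and let $\bar S$ be the average of its coordinates. All gaps in the stationary plays vanish. Lemma~\ref{lem:play}(b) and Theorem~\ref{thm:first} therefore give
\begin{align}
\E\Big[\bar S-\sum_jU_0(P_j)\Big]\ge\rho\tau-O(\tau^{1/3}).
\label{eq:mean}
\end{align}
By the same lemma, $\Theta S$ is within $O(\tau^{1/3})$ of a sum of $\lfloor\tau/m\rfloor$ independent copies of $\Theta M$. Each copy has mean zero, covariance $(m-k)\Sigma$ and fourth moment $O(m^2)$. By Lyapunov's central limit theorem, $\Theta S/\sqrt\tau$ converges in law to $Z_\Sigma$. Its second moments are bounded, so the convergence also holds in the Wasserstein distance. That is,
\begin{align}
\E\psi(\Theta S/\sqrt\tau)-\E\psi(Z_\Sigma)\to0\quad\text{uniformly over $1$-Lipschitz }\psi .
\label{eq:wass}
\end{align}

\pstep{Step 2: Lower bound for fixed $N$.}
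Fix $n$ and $\varepsilon>0$, and put $\tau=\lfloor T/n\rfloor$. Choose a finite set $\Gamma'\subseteq\Gamma_{k,N}$ such that each $Z_\Sigma$ with $\Sigma\in\Gamma_{k,N}$ is within Wasserstein distance $\varepsilon$ of some $Z_{\Sigma'}$ with $\Sigma'\in\Gamma'$.

Start with $u_0=0$. In round $j=1,\dots,n$, choose $\Sigma\in\Gamma'$ to maximize $\E v_{n-j}(u_{j-1}+Z_\Sigma)$. Run Step 1 for this $\Sigma$ with fresh seeds, and set $u_j=u_{j-1}+\Theta S/\sqrt\tau$. By~\eqref{eq:wass},
\[
\E v_{n-j}(u_j)\ge\E v_{n-j+1}(u_{j-1})-\varepsilon-o(1).
\]
Hence $\E v_0(u_n)\ge v_n(0)-n\varepsilon-o(1)$.

The largest total return equals the average total return plus $\sqrt\tau\,v_0(u_n)$. The fewer than $n$ unused stages affect the regret by $O(1)$. So Lemma~\ref{lem:concat} and~\eqref{eq:mean} give
\[
\Reg^\star_{T,k}(N)\ge\rho T+\sqrt\tau\,\big(v_n(0)-n\varepsilon-o(1)\big)-O(T^{1/3}).
\]
Let $T\to\infty$, then $\varepsilon\to0$, and take the supremum over $n$:
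\begin{align}
\liminf_{T\to\infty}\frac{\Reg^\star_{T,k}(N)-\rho T}{\sqrt T}\ge c .
\label{eq:liminf}
\end{align}

\pstep{Step 3: Reduction to martingales.}
Here $N\ge2$ may depend on $T$, with $\ln N=o(T)$. Take a scenario attaining~\eqref{eq:dual}, and describe it by the play of Lemma~\ref{lem:play}(a). Let $G=\E\sum_t(g_t^\lo-g_t^\ca)$. Lemma~\ref{lem:play}(b) gives $G\le\Lambda_T+2(k+D)$ and
\[
\Lambda_T\le\Reg^\star_{T,k}(N)\le G+\E\max_i(M^i-A^i)+2(k+D).
\]
Hoeffding's lemma gives $\E\max_iM^i\le B\sqrt{2T\ln N}=o(T)$. Together with Theorem~\ref{thm:first}, these bounds show that
\begin{align}
\Reg^\star_{T,k}(N)\le\rho T+\E\max_i(M^i-A^i)+O(1),
\qquad G=\rho T-o(T).
\label{eq:reduce}
\end{align}
The $O(1)$ term does not depend on $N$. In view of~\eqref{eq:liminf}, they also show that $c$ is finite.

\pstep{Step 4: Upper bound for fixed $N$.}
Some benchmarks may have large gaps, so we first repair them. Let $\tilde\beta^i$ agree with $\beta^i$ until its accumulated gap exceeds $T^{3/4}$, and take actions of zero gap afterwards. This is again a $k$-lookahead policy, and the functions $h$ and numbers $g$ are unchanged. We have $\tilde A^i\le T^{3/4}+B$, and $\tilde M^i=M^i$ whenever $A^i\le T^{3/4}$. Thus
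\[
M^i-A^i\le\tilde M^i+(M^i-\tilde M^i-T^{3/4})^+ .
\]
The last term has expectation at most $\E(M^i-\tilde M^i)^2/T^{3/4}\le4B^2T^{1/4}$. Since $\E\tilde M=0$, it remains to bound $\E v_0(\Theta\tilde M)$. By~\eqref{eq:reduce}, the repaired play has total expected deficit $o(T)$.

Fix $\varepsilon>0$, take $K,m$ from Lemma~\ref{lem:block}, and cut the repaired play into $n=\lfloor(T-k)/m\rfloor$ blocks of length $m$. The leftover moves contribute $O(1)$. Let $Y_j$ be the sum of $\Theta\tilde\xi_t/\sqrt m$ over block $j$. Write $\E_j$ for expectation given the history at the start of that block, and put $\Sigma_j=\E_jY_jY_j^\top$. Then $\E_jY_j=0$, and Lemma~\ref{lem:block} gives
\begin{align}
\sum_j\E\dist(\Sigma_j,\Gamma_{k,N})\le\varepsilon n+o(n).
\label{eq:dist}
\end{align}

In the rest of this step, $C$ denotes constants that depend only on $N$ and $B$. For a standard Gaussian vector $Z$, set $\tilde v_l(u)=\E v_l(u+\sqrt{\varepsilon n}\,Z)$. Because $v_l$ is $1$-Lipschitz,
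\[
|\tilde v_l-v_l|\le C\sqrt{\varepsilon n},\qquad
\|\nabla^2\tilde v_l\|\le\frac C{\sqrt{\varepsilon n}},\qquad
\|\nabla^3\tilde v_l\|\le\frac C{\varepsilon n}.
\]
Smoothing preserves the inequalities $\E\tilde v_l(u+Z_\Sigma)\le\tilde v_{l+1}(u)$ for $\Sigma\in\Gamma_{k,N}$. Choose $\Sigma$ nearest to $\Sigma_j$. Both $Y_j$ and $Z_\Sigma$ have conditional third absolute moments at most $C$. Comparing second-order Taylor expansions gives, for every $u$,
\[
\E_j\tilde v_l(u+Y_j)\le\tilde v_{l+1}(u)+\frac{C\dist(\Sigma_j,\Gamma_{k,N})}{\sqrt{\varepsilon n}}+\frac C{\varepsilon n}.
\]
Apply this from the last block to the first, and use~\eqref{eq:dist}. We obtain
\[
\E v_0\Big(\sum_jY_j\Big)\le v_n(0)+C\sqrt{\varepsilon n}+o(\sqrt n).
\]
Since $mn\le T$, it follows that
\[
\frac{\Reg^\star_{T,k}(N)-\rho T}{\sqrt T}\le\frac{v_n(0)}{\sqrt n}+C\sqrt\varepsilon+o(1).
\]
As $\varepsilon$ is arbitrary, this and~\eqref{eq:liminf} show that the left side tends to $c$. Taking $T=k+nm$ also gives $\liminf_nv_n(0)/\sqrt n\ge c$. Hence the limit $c_{k,N}$ exists and equals $c$.

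\pstep{Step 5: Upper bound whenever $\ln N=o(T)$.}
Return to the play of Step 3. Fix an integer $q\ge2$ and $\varepsilon>0$.  Take $K,m$ from Lemma~\ref{lem:block} for $q$ benchmarks, so that they do not depend on $N$. Put
\[
\kappa=\frac q{q-1}(\sigma_k^2+\varepsilon),\qquad
\eta=\sqrt{\frac{2\ln N}{\kappa T}}\to0 .
\]
Number the complete blocks of length $m$ by $j=0,\dots,n-1$. Let $M_j^i$, $A_j^i$ and $R_j$ be the sums of $\xi_t^i$, $\alpha_t^i$ and $\rho-g_t^\lo+g_t^\ca$ over block $j$. Define
\[
X^i_j=\sum_{l<j}(M_l^i-A_l^i),\qquad
\Phi_j=\frac1\eta\ln\sum_ie^{\eta X^i_j},\qquad
\omega^i_j=e^{\eta(X_j^i-\Phi_j)} .
\]
The probability vector $\omega_j$ is known at the start of block $j$. Let $\bar M_j$, $\bar A_j$ and $\Var_j$ denote means and variance over $i\sim\omega_j$.

We have $|M_j^i|\le mB$ and $0\le A_j^i\le mB$, and so $\Var_j(M_j-A_j)\le\Var_j(M_j)+5mB\bar A_j$. Expanding the logarithmic moment generating function gives
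\begin{align}
\Phi_{j+1}-\Phi_j\le\bar M_j-\bar A_j+\frac\eta2\big(\Var_j(M_j)+5mB\bar A_j\big)+O(\eta^2),
\label{eq:potential}
\end{align}
where the constant depends only on $m$ and $B$.

Any $q$ of the benchmarks, with repetitions allowed, form a play with the same numbers $g_t$. Apply Lemma~\ref{lem:block} to that play and take traces, using $\tr\Sigma/q\le\sigma_k^2$ on $\Gamma_{k,q}$. Then average over $q$ indices drawn independently from $\omega_j$. The empirical variance of $q$ draws has mean $(1-1/q)\Var_j(M_j)$. Therefore
\[
\E_j\Var_j(M_j)\le\kappa m+\frac{qK}{q-1}\,\E_j\big[R_j+\bar A_j\big].
\]
Insert this into~\eqref{eq:potential}. For large $T$, the total coefficient of $\E_j\bar A_j$ is negative. Also $\E_j\bar M_j=0$, and $\sum_j\E R_j=o(T)$ by~\eqref{eq:reduce}. Since $\Phi_0=\ln N/\eta$,
\[
\E\max_i(M^i-A^i)\le\E\Phi_n+mB\le\frac{\ln N}\eta+\frac{\eta\kappa T}2+o(\eta T).
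\]
Now use~\eqref{eq:reduce}, and let $q\to\infty$ and $\varepsilon\to0$:
\begin{align}
\limsup_{T\to\infty}\frac{\Reg^\star_{T,k}(N)-\rho T}{\sqrt{2T\ln N}}\le\sigma_k .
\label{eq:limsup}
\end{align}
For constant $N$, this is the upper bound in~\eqref{eq:sandwich}.

\pstep{Step 6: Lower bound for large $N$.}
Let $\nu$ be optimal for $q$ benchmarks, with covariance $\Sigma$. Selecting indices $i_1,\dots,i_N\in\{1,\dots,q\}$ turns $\nu$ into an optimal measure for $N$ benchmarks. Its covariance is $\Theta\Sigma'\Theta$, where $\Sigma'_{ab}=\Sigma_{i_ai_b}$.

Average over independent uniform indices. Since $\Sigma\one=0$, the average of $\Sigma'$ is $(\tr\Sigma/q)I$. The set $\Gamma_{k,N}$ is convex and closed, so it contains $\sigma_k^2\Theta$. Hence
\[
c_{k,N}\ge v_1(0)\ge\sigma_k\,\E\max_{i\le N}Z_i ,
\]
which completes~\eqref{eq:sandwich} and part (a). As $\E\max_{i\le q}Z_i\sim\sqrt{2\ln q}$, we also get $c_{k,q}/\sqrt{2\ln q}\to\sigma_k$.

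Finally, let $N\to\infty$ with $\ln N=o(T)$. Fix $q\ge2$ and put $n=\lfloor\ln N/\ln q\rfloor$. Cut the horizon into $n$ intervals whose lengths $T_j$ differ by at most one. These lengths tend to infinity. On each interval take an optimal scenario with $q$ policies. Form $q^n\le N$ benchmarks by selecting one policy per interval in every possible way. Lemma~\ref{lem:concat} and part (a) give
\[
\Reg^\star_{T,k}(N)\ge\sum_j\Reg^\star_{T_j,k}(q)-nD=\rho T+(c_{k,q}+o(1))\sqrt{Tn}.
\]
Divide the excess over $\rho T$ by $\sqrt{2T\ln N}$, let $T\to\infty$, and then let $q\to\infty$. Together with~\eqref{eq:limsup}, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(a) Assume $N\ge2$. For each $i$, draw a deterministic causal policy from a controller that attains $\Reg_T(\beta^i)$. Simulate these policies, and let $r_t^i$ be their rewards. Put $\omega_t^i\propto\exp(\eta\sum_{\tau<t}r^i_\tau)$. Hoeffding's lemma gives the usual bound
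\[
\sum_t\sum_i\omega_t^ir_t^i\ge\max_i\sum_tr^i_t-\frac{\ln N}\eta-\frac{\eta T}8 .
\]
Consider the path $\omega^i(\theta)\propto\omega_t^ie^{\theta r_t^i}$, $0\le\theta\le\eta$. Its speed in total variation is half the mean absolute deviation of a variable in $[0,1]$, which is at most $1/4$. We can therefore maintain a random index with law $\omega_t$ that changes with probability at most $\eta/4$ per step.

The controller starts as the selected policy. At each change of index, it starts a fresh follower of the newly selected policy. The changes are independent of the followers' coins, so they cost at most $D\eta T/4$ in expectation. Choose $\eta^2=8\ln N/((1+2D)T)$ and average over the initial draws.

(b) Fix a pair of states. Consider the finite sequences of disturbances and leader actions along which no merging is possible. They form a finitely branching tree with no infinite branch. By K\"onig's lemma, there is an $\ell$ such that merging is always possible within $\ell$ steps, from every pair.

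Let the follower act uniformly at random until it meets the leader, and copy the leader afterwards. In each window of $\ell$ steps it succeeds with conditional probability at least $|\A|^{-\ell}$. Hence $D=\ell|\A|^\ell$ works for every reward in every extension.

(c) Choose $s,s'$, a disturbance sequence and a trajectory $(s_t^1)$ from $s'$ that no trajectory from $s$ meets. Let $(s_t^2)$ be any trajectory from $s$ under these disturbances. Let $\beta^1,\beta^2$ be the open-loop policies that produce the two trajectories. Each is causal, so $\Reg_T(\beta^i)\le0$.

Append to the disturbance a target $b\in\States\cup\{\ast\}$, and pay reward $1$ exactly when the state equals the target. Put $n=\lfloor T/3\rfloor$. Consider two target sequences, both equal to $s_t^2$ for $t<n$. The first is $\ast$ afterwards. The second is $s^1_t$ for $n\le t<3n$ and $\ast$ afterwards.

Let $\theta$ be the probability that the controller earns anything before stage $n$. It is the same for both sequences. On that event the controller has joined a trajectory from $s$, so it never meets $(s_t^1)$ later. Its regret is therefore at least $(1-\theta)n$ on the first sequence, and at least $2n-\theta n-2(1-\theta)n=\theta n$ on the second. One of these is at least $n/2$.
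\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For recoverable finite-state systems, one linear program over Bellman moves governs the regret of randomized controllers against the worst family of lookahead benchmarks. Its value is the regret rate. Its optimal solutions determine the second-order cost of competing with any fixed or subexponentially growing number of benchmarks.

Three limitations remain. The program is infinite-dimensional: Theorem~\ref{thm:first} approximates $\rho_k$ by finite problems with an explicit error, but we give no general algorithm for $\Gamma_{k,N}$ and no efficient second-order optimal controller. The discounted criterion of~\cite{PS} is not treated. Finally, Theorem~\ref{thm:dichotomy} classifies dynamics over all rewards, and it leaves open which regret orders occur for a fixed system that is not recoverable.

\end{document}
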